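\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\At}{\widetilde A}
\newcommand{\Ab}{\overline A}
\newcommand{\thh}{\widehat\theta_n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ex}{\mathrm e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\sc The leading effect of fitting a Gaussian CCC-GARCH model on every permutation invariant test for multinormality\par}
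\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We consider a stationary, identifiable CCC-GARCH model with Gaussian innovations and an interior parameter, fitted by quasi maximum likelihood after a short burn-in. We expand the law of the unordered residuals in total variation around that of a standardized i.i.d.\ sample, with remainder $O(n^{-1+a})$ for every $a>0$. This gives the leading effect of estimation on the level of all permutation invariant tests at once, with no smoothness condition on the test. For an affine invariant test, the effect is an explicit multiple of its covariance with Mardia's kurtosis. For a univariate GARCH$(p,q)$ model, the total variation distance is asymptotic to $(p+q)\sqrt{3/(4\pi n)}$, whatever the parameter values. In that case a single cubic adjustment of the residuals reduces the distance to $O(n^{-1+a})$.

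\smallskip\noindent AMS classification numbers: 62H15, 62M10, 62E20.}

\section{Introduction}

Tests for the innovation distribution of a GARCH model are the subject of Fiorentini et al.\ (2004), Kulperger and Yu (2005), Klar et al.\ (2012), Ghoudi and R\'emillard (2014) and Henze et al.\ (2019), among others. Many more tests for multinormality are available for i.i.d.\ data, see the review of Ebner and Henze (2020). Carrying one of them over to residuals usually takes a new asymptotic analysis.

A case in point is the statistic of Henze and Jim\'enez-Gamero (2019),
\[
T_{n,\beta}=n\int_{\RR^d}\Big(\frac1n\sum_{j=1}^n\exp(t^\top Y_{n,j})-\exp(\|t\|^2/2)\Big)^2\exp(-\beta\|t\|^2)\,\mathrm dt,
\]
where $Y_{n,1},\ldots,Y_{n,n}$ is the empirically standardized sample. These authors develop one limit theory for i.i.d.\ data and another for GARCH residuals. They calibrate the second version by a bootstrap that refits the model for each resample. Their two theories suggest a question that refers to no particular statistic: how far are GARCH residuals from an i.i.d.\ sample, and which tests notice the difference?

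We answer this question under the null hypothesis of normality for their main example, the constant conditional correlation (CCC) model. Suppose that $v$ dynamic parameters are estimated. Let $\eps=(\eps_1,\ldots,\eps_n)$ be the innovations and $\widehat\eps$ the residuals. Under the conditions of Section~\ref{s:main}, we show that, uniformly over all affine invariant and permutation invariant tests $\varphi$,
\begin{equation}\label{intro}
\BE\varphi(\widehat\eps)=\BE\varphi(\eps)-\lambda\Cov\big(\varphi(\eps),b_{2,d}\big)+O(n^{-1+a}),\qquad a>0 .
\end{equation}
Here $b_{2,d}=n^{-1}\sum_j\|Y_{n,j}\|^4$ is the kurtosis of $\eps$ in the sense of Mardia (1970). The constant $\lambda\in(0,v/(4d)]$ is explicit, and it equals $v/4$ if $d=1$. Thus i.i.d.\ critical values are accurate to order $n^{-1/2}$ for every such test, and a one-sided kurtosis test is the worst case. Formula \eqref{intro} is a special case of an expansion that needs permutation invariance only.

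The closest earlier results are of first order. Pierce and Kopecky (1979) showed that the empirical process of regression residuals behaves as in a location-scale model. Berkes and Horv\'ath (2003) treat the empirical process of squared GARCH residuals, and Kulperger and Yu (2005) treat their sample moments. Andreou and Werker (2012) handle asymptotically normal statistics by Le Cam's third lemma, with discretized estimators. At the next order, Cox and Snell (1968) correct moments of residuals, and Linton (1997) expands the law of the GARCH(1,1) estimator. None of these results is uniform over tests.

Our proof uses a change of variables like that behind the density formulas for estimators of Barndorff-Nielsen (1983) and Skovgaard (1990). It also uses random transpositions as in Bolthausen (1984), a differential equation for characteristic functions as in Tikhomirov (1980), and a conditional Cram\'er condition in the spirit of G\"otze and Hipp (1983).

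Section~\ref{s:main} states the results and derives the corollaries. Section~\ref{s:paths} collects estimates for the volatilities. Section~\ref{s:nondeg} shows that the map from data to suitably rescaled residuals is non-degenerate. Section~\ref{s:cond} studies the score given the unordered sample. The main theorem is proved in Section~\ref{s:proof}, and Section~\ref{s:concl} concludes.

\section{The null distribution of the unordered residuals}\label{s:main}

Functions of vectors act componentwise, $\odot$ is the Hadamard product, $x^{(2)}=x\odot x$ and $\one=(1,\ldots,1)^\top$. For a positive definite matrix $\Omega$, we write $\Omega^{1/2}$ for its lower triangular Cholesky factor and $\Omega^{-1/2}$ for the inverse of that factor. After each conditional variance is divided by its intercept, the CCC-GARCH$(p,q)$ model reads
\begin{equation}\label{model}
X_j=h_j^{1/2}\odot\eta_j,\qquad \eta_j=\Omega^{1/2}\eps_j,\qquad
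h_j=\one+\sum_{k=1}^pB_kX_{j-k}^{(2)}+\sum_{k=1}^q\Gamma_kh_{j-k}.
\end{equation}
The unknown positive definite matrix $\Omega$ contains the intercepts and the correlations. Throughout, the $\eps_j$, $j\in\mathbb Z$, are i.i.d.\ $\mathrm N_d(0,\mathrm I_d)$.

Some entries of the $B_k$ and $\Gamma_k$ may be fixed at zero. The others form $\theta\in\Theta\subset\RR^v$, $v\ge1$, with true value $\theta_0$. Let $h_j(\theta)$ be the stationary solution of the last recursion in \eqref{model} with parameter $\theta$, driven by $\{X_j\}$. Put $y_j(\theta)=\frac12\log h_j(\theta)$, and let $A=\partial y_0(\theta_0)/\partial\theta^\top$, a random $d\times v$ matrix. We assume the following.

\begin{enumerate}
\item[(A.1)] $\Theta$ is a compact convex subset of $(0,\infty)^v$ with $\theta_0$ in its interior, and $\sum_k\Gamma_k$ has spectral radius less than one on $\Theta$.
\item[(A.2)] The i.i.d.\ matrices $C_j$ in the linear recursion for $(X_j^{(2)},\ldots,X^{(2)}_{j-p+1},h_j,\ldots,h_{j-q+1})$ have a negative top Lyapunov exponent, and $\{X_j\}$ is the strictly stationary solution.
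\item[(A.3)] Neither $y_0(\theta)-y_0(\theta_0)$ for $\theta\ne\theta_0$, nor $At$ for $t\ne0$, is almost surely constant.
\end{enumerate}

Condition (A.2) is the usual criterion for strict stationarity. Condition (A.3) holds if $(\theta,\Omega)$ is identifiable and the information matrix is nonsingular. See Francq and Zako\"ian (2010, Chapter 11) for both. No moment condition is imposed on $X_j$.

We observe $X_{1-m},\ldots,X_n$, where $m\le n$ and $m/\log n\to\infty$. The first $m$ observations serve only to start the recursion. Let $\widetilde h_j(\theta)$ be computed with zero values of $X_j$ and $h_j$ for $j\le-m$, and put $\widetilde y_j=\frac12\log\widetilde h_j$. For a sample $e=(e_1,\ldots,e_n)$, write
\[
\Omega_n(e)=\frac1n\sum_{j=1}^ne_je_j^\top,\qquad e^*=\big(\Omega_n(e)^{-1/2}e_j\big)_{j\le n}.
\]
Let $\widetilde\eta_j(\theta)=\widetilde h_j(\theta)^{-1/2}\odot X_j$. After maximization over $\Omega$, the quasi maximum likelihood estimator (QMLE) $\thh$ is a measurable minimizer over $\Theta$ of
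\[
L_n(\theta)=\log\det\Omega_n(\widetilde\eta(\theta))+\frac2n\sum_{j=1}^n\one^\top\widetilde y_j(\theta).
\]
The residuals, formed with the Cholesky factors of the fitted conditional covariance matrices, are $\widehat\eps=\widetilde\eta(\thh)^*$. They will be compared with $\eps^*$, whose law contains no unknown parameter.

Put $g(x;\Omega')=x\odot\Omega'^{-1}x-\one$ and $g(x)=g(x;\Omega)$. The vector $g(\eta_1)$ is centred, with positive definite covariance matrix $K=\mathrm I_d+\Omega\odot\Omega^{-1}$. All moments of $A$ are finite, see Section~\ref{s:paths}. Define
\[
\Ab=\BE A,\qquad\At=A-\Ab,\qquad J=\BE[\At^\top K\At],\qquad\Lambda=\BE[\At J^{-1}\At^\top].
\]
By (A.3), $J$ is positive definite. Notice that $\tr(\Lambda K)=v$. Let $\Phi_n$ be the set of all measurable functions $\varphi:(\RR^d)^n\to[0,1]$ that are symmetric in their $n$ arguments.

\begin{thm}\label{main}
Under {\rm(A.1)--(A.3)}, for every $a>0$ and uniformly in $\varphi\in\Phi_n$,
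\[
\BE\varphi(\widehat\eps)=\BE\varphi(\eps^*)-\frac12\Cov\Big(\varphi(\eps^*),\ \frac1n\sum_{j=1}^ng(\eta_j)^\top\Lambda\,g(\eta_j)\Big)+O(n^{-1+a}).
\]
\end{thm}

The next three results hold under the same assumptions, for every $a>0$. Let $H$ be the component of degree four in the Hermite expansion of $x\mapsto g(\Omega^{1/2}x)^\top\Lambda g(\Omega^{1/2}x)$, and let $\sigma^2=\BE H(\eps_1)^2$.

\begin{cor}[Total variation distance]\label{c:tv}
We have $\sigma>0$ and
\[
\sup_{\varphi\in\Phi_n}|\BE\varphi(\widehat\eps)-\BE\varphi(\eps^*)|=\frac{\sigma}{\sqrt{8\pi n}}+O(n^{-1+a}).
\]
If $d=1$, the leading term equals $v\sqrt{3/(4\pi n)}$.
\end{cor}

\begin{cor}[Affine invariant tests]\label{c:aff}
Formula \eqref{intro} holds uniformly over the affine invariant $\varphi\in\Phi_n$, with
\[
\lambda=\frac{v+\one^\top\Lambda\one}{2d(d+2)}\le\frac v{4d}.
\]
The supremum of $|\BE\varphi(\widehat\eps)-\BE\varphi(\eps)|$ over these tests is $2\lambda\sqrt{d(d+2)/(\pi n)}+O(n^{-1+a})$. For the test based on $T_{n,\beta}$, $\beta>2$, with any convergent sequence of critical values, the difference is $o(n^{-1/2})$.
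\end{cor}

\begin{cor}[One correction for all tests]\label{c:corr}
Let $d=1$ and $\check\eps_j=\widehat\eps_j+v\,\widehat\eps_j^{\,3}/(4n)$. Then
\[
\sup_{\varphi\in\Phi_n}|\BE\varphi(\check\eps^{\,*})-\BE\varphi(\eps^*)|=O(n^{-1+a}).
\]
\end{cor}

\begin{rem}
The GARCH statistic of Henze and Jim\'enez-Gamero (2019) uses $\widehat\eps_j$ in place of $Y_{n,j}$. For the present model, estimator and matrix root, Corollary~\ref{c:tv} puts its null law within $O(n^{-1/2})$ of a parameter-free law, for every $\beta>1$. That law can be simulated without fitting any model.
\end{rem}

\begin{rem}
Closeness in total variation does not follow from $\sqrt n$-consistency. Least squares residuals in a regression on a fixed non-constant regressor are orthogonal to that regressor. Almost surely, no rearrangement of a standardized normal sample has this property, so the distance is one. Section~\ref{s:nondeg} shows how the nonlinearity of \eqref{model} removes this obstruction.
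\end{rem}

In the proofs, $C,c>0$ and $\rho\in(0,1)$ are generic constants. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$. We write $Y=\Ot(n^{-b})$ if, for every $a>0$, $|Y|\le n^{a-b}$ w.o.p., uniformly in all indices and parameters. If this holds for every $b$, then $Y$ is \emph{negligible}. For variables bounded by a power of $n$, such a bound is equivalent to the corresponding bounds on all moments. It is then preserved by conditional expectation and by averaging over parameters.

\medskip\noindent{\sc Proof} of Corollary~\ref{c:tv}. By Basu's theorem, $\eps^*$ is independent of $\Omega_n(\eps)$. The function defining $H$ differs from $H$ by a quadratic form plus a constant. Hence the correction in Theorem~\ref{main} equals $-\BE[\varphi(\eps^*)\overline H_n]/2$, where $\overline H_n=n^{-1}\sum_jH(\eps_j)$.

Since $\BE[\nabla H(\eps_1)\eps_1^\top]=0$, Taylor's formula gives $\overline H_n=n^{-1}\sum_jH(\eps^*_j)+\Ot(1/n)$. The supremum is therefore $\BE|\overline H_n|/4+O(n^{-1+a})$. The central limit theorem with rate $n^{-1/2}$ in Wasserstein distance gives the formula.

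The homogeneous quartic part $P$ of $H$ satisfies $\BE P(\eps_1)=\tr(\Lambda K)+\one^\top\Lambda\one>0$, so $\sigma>0$. If $d=1$, then $K=2$, $\Lambda=v/2$, $H(x)=\frac v2(x^4-6x^2+3)$ and $\sigma^2=6v^2$. \qed

\medskip\noindent{\sc Proof} of Corollary~\ref{c:aff}. Now $\varphi(\eps^*)=\varphi(\eps)$ is rotation invariant, so $H$ may be averaged over rotations. The average of $P$ is $2\lambda\|x\|^4$. Hence that of $H$ is $2\lambda H_0$, where $H_0(x)=\|x\|^4-2(d+2)\|x\|^2+d(d+2)$.

As above, using also $\BE\nabla H_0(\eps_1)=0$, we get $n^{-1}\sum_jH_0(\eps_j)=b_{2,d}-d(d+2)+\Ot(1/n)$. This yields \eqref{intro}. The formula for the supremum follows since $\BE H_0(\eps_1)^2=8d(d+2)$. From $K\one=2\cdot\one$ we get $v=\tr(\Lambda K)\ge(2/d)\one^\top\Lambda\one$, which is the bound on $\lambda$.

For $\beta>2$ and i.i.d.\ normal data, $T_{n,\beta}=\|n^{-1/2}\sum_jZ(\eps_j)+o_\PP(1)\|^2$, where $Z(\eps_1)$ is a centred, square integrable, non-degenerate element of a Hilbert space (Henze and Jim\'enez-Gamero, 2019, proof of Theorem 3.1). So $\BE[\varphi(\eps)\,n^{-1/2}\sum_jH_0(\eps_j)]$ tends to $\BE[1\{\|W\|^2>x\}N]$, where $(W,N)$ is centred Gaussian and $x$ is the limiting critical value. This limit vanishes by symmetry. \qed

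\medskip\noindent{\sc Proof} of Corollary~\ref{c:corr}. For $x\in\RR^n\setminus\{0\}$ put $m_k=n^{-1}\sum_jx_j^k$ and $F(x)_j=x_j+vx_j^3/(4nm_2)$. Let $t(z)=z+vz^3/(4n)$. For $y\neq0$, the equation $\sum_jt^{-1}(y_j/\sqrt{m_2})^2=n$ has a unique solution $m_2$, so $F$ is a bijection.

The derivative of $F$ is diagonal plus rank one. Its determinant lies in $(0,\ex^{3v/4}]$, and at $x=\eps$ it equals $\ex^{3v/4}+\Ot(1/n)$. The weight $w(x)=\exp\{(\|x\|^2-\|F(x)\|^2)/2\}\det F'(x)$ is therefore bounded, and
\[
w(\eps)=1-\frac v4\Big(\frac{m_4}{m_2}-3\Big)+\Ot(1/n)=1-\frac12\overline H_n-\frac{3v}4(m_2-1)+\Ot(1/n).
\]
A change of variables gives $\BE\varphi(\eps^*)=\BE[\varphi(F(\eps)^*)w(\eps)]$. The term with $m_2-1$ drops out, because $F(\eps)^*$ is a function of $\eps^*$. It remains to apply Theorem~\ref{main} to the test $x\mapsto\varphi(F(x)^*)$ and to note that $F(\widehat\eps)=\check\eps$. \qed

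\section{A path expansion of the volatilities}\label{s:paths}

Put $\ell=\lceil\log^2n\rceil$. Let $W_j$ be a window of $O(\ell)$ consecutive members of an i.i.d.\ sequence around time $j$. For kernels $F$ all of whose moments are $\Ot(1)$,
\begin{equation}\label{hoef}
\begin{aligned}
\frac1n\sum_jF(W_j)&=\BE F+\Ot(n^{-1/2}),\\
\frac1{n^2}\sum_{j,k}F(W_j,W_k)&=\frac1n\sum_j\big(F_1(W_j)+F_2(W_j)\big)-\BE F+\Ot(1/n).
\end{aligned}
\end{equation}
The double sum is over disjoint windows, and $F_1,F_2$ arise by integrating out the other argument. To see this, expand an even moment of either remainder. A term vanishes whenever one window is disjoint from all the others.

A \emph{path} $\omega$ from $(j,i)\in\mathbb Z\times\{1,\ldots,d\}$ is a finite, possibly empty, sequence of consecutive steps. A step from $(j',i')$ to $(j'-k,i'')$ is either a $\Gamma$-step, of weight $(\Gamma_k)_{i'i''}$, or a $B$-step, of weight $(B_k)_{i'i''}z_{j'-k,i''}$. Let $\mu(\omega)$ be the product of the weights and $|\omega|$ the total time covered.

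For $\theta=\theta_0$ and $z_j=\eta_j^{(2)}$ we call the weights $\mu_0$. Iterating \eqref{model} gives $h_{j,i}=\sum_\omega\mu_0(\omega)$. The paths with $|\omega|=k$ have total weight at most $C\|C_j\cdots C_{j-k+1}\|(1+\|\eta_{j-k}\|^2)$. A negative Lyapunov exponent and $\BE\|C_1\|<\infty$ imply $\BE\|C_k\cdots C_1\|^\varsigma\le C\rho^k$ for some $\varsigma\in(0,1)$ (Francq and Zako\"ian, 2010, Lemma 2.3). Hence, for some $\kappa>0$,
\[
U_j=\sum_i\sum_{\omega\text{ from }(j,i)}\mu_0(\omega)\ex^{2\kappa|\omega|}\qquad\text{satisfies}\qquad\BE U_j^\varsigma<\infty .
\]
In particular $\max_{1\le j\le n}\log U_j=\Ot(1)$, and $X_j$ has a finite moment of some positive order.

Given the past up to time $0$, the difference $h_j-\widetilde h_j(\theta_0)$ is non-random. It is bounded by $C\rho^{m+j}$ times the norm of the state at time $-m$. By Pinsker's inequality, generating $X_1,\ldots,X_n$ with $\widetilde h_j(\theta_0)$ instead of $h_j$ changes the law of the data by $O(\rho^{\varsigma m})$ in total variation. This is smaller than every power of $1/n$, and \emph{we make this change from now on}.

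For fixed presample values, let $R_\theta$ be the triangular diffeomorphism of $\RR^{nd}$ that maps $X=(X_1,\ldots,X_n)$ to
\[
e_j=\exp\big(\Ab(\theta-\theta_0)-\widetilde y_j(\theta)\big)\odot X_j,\qquad j=1,\ldots,n .
\]
Then $R_{\theta_0}X=\eta=(\eta_1,\ldots,\eta_n)$. Put $\widehat e=R_{\thh}X$. A positive diagonal rescaling of $e$ does not change $e^*$, so $\widehat\eps=\widehat e^{\,*}$. Also $\eps^*=\eta^*$.

If $X=R_\theta^{-1}e$, then $\widetilde h_{j,i}(\theta)$ is the total weight of the paths from $(j,i)$ with parameter $\theta$ and $z_{j'}=\exp(-2\Ab(\theta-\theta_0))\odot e_{j'}^{(2)}$, $j'\ge1$. Two boundary rules apply. Paths stay at times greater than $-m$, and a $B$-step to a time $j'\le0$ uses $X_{j'}^{(2)}$ for $z_{j'}$ and ends the path. Let $N_l(\omega)$ count the uses of $\theta_l$ up to and including the first $B$-step, or in the whole path if there is none. With $X$ fixed,
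\begin{equation}\label{fixedX}
\widetilde h_{j,i}(\theta')=\sum_\omega\mu(\omega)\prod_l(\theta_l'/\theta_l)^{N_l(\omega)}.
\end{equation}

Write $\langle Q\rangle=\sum_\omega Q(\omega)\mu(\omega)/\sum_\omega\mu(\omega)$, and $\langle Q\rangle^{(r)}$ for the same average over the paths with $|\omega|\le r$. Suppose that $\sum_\omega\mu(\omega)\ex^{\kappa|\omega|}\le U_j$. As the empty path has weight one, $\langle1\{|\omega|>r\}\rangle\le U_j\ex^{-\kappa r}$. So, if $|Q(\omega)|\le C(1+|\omega|)^C$,
\begin{equation}\label{gibbs}
|\langle Q\rangle|\le C(1+\log U_j)^C,\qquad
|\langle Q\rangle-\langle Q\rangle^{(r)}|\le C(1+\log U_j)^C\min(1,U_j\ex^{-\kappa r})^{1/2}.
\end{equation}
The supposition holds at $(\theta,e)=(\theta_0,\eta)$, because a presample value $X_{j',i}^2$ is $\eta_{j',i}^2$ times the weight of all continuations. It still holds if each weight is multiplied by at most $\ex^{\kappa|\omega|}$.

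A \emph{regular array} $\xi_j(\theta,e)$ is a fixed polynomial, with coefficients smooth in $\theta$, in the coordinates of $e_j$ and in averages $\langle Q\rangle$ over paths from time $j$. Here each $Q$ is a polynomial in the $N_l$ and in the exponents with which the $\theta_l$ and the components of $\exp(-2\Ab(\theta-\theta_0))$ occur in $\mu(\omega)$. Regular arrays are closed under differentiation in $\theta$ at fixed $e$. By \eqref{fixedX}, the derivatives of $\widetilde y_j$ at fixed $X=R_\theta^{-1}e$ are regular arrays. We denote the first derivative by $a_j(\theta,e)$, a $d\times v$ matrix.

Let $\xi_j^{(\ell)}$ be the version of $\xi_j$ that uses $\langle\cdot\rangle^{(\ell)}$. For $j>\ell$ it is a fixed function of $e_{j-\ell},\ldots,e_j$. Let $\xi^\infty$ be the stationary version at $(\theta_0,\eta)$, without boundary rules. Thus $a^\infty=A$. By \eqref{gibbs}, $\xi_j-\xi_j^{(\ell)}$ is negligible for $e=\eta$ and $\theta$ near $\theta_0$. Hence \eqref{hoef} gives
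\begin{equation}\label{lln0}
\frac1n\sum_j\xi_j(\theta_0,\eta)=\BE\xi^\infty+\Ot(n^{-1/2}).
\end{equation}

We also need a perturbation of the data. Let $c_j\in\RR^d$ be a fixed bounded, centred function of finitely many of $\eta_{j-1},\eta_{j-2},\ldots$. Put
\[
X^s=R_{\theta_0}^{-1}\big(\exp(sc_j)\odot\eta_j\big)_{j\le n},\qquad e(\theta',s)=R_{\theta'}X^s .
\]

\begin{lem}\label{l:smooth}
Let $\xi_j$ be a regular array. Each derivative of $(\theta,\theta',s)\mapsto\xi_j(\theta,e(\theta',s))$, including that of order zero, has supremum $\Ot(1)$ over $\|\theta-\theta_0\|,\|\theta'-\theta_0\|,|s|\le n^{-1/9}$.
\end{lem}

\noindent{\sc Proof}. By \eqref{fixedX}, $2\widetilde y_{j,i}(\theta')$ at $X^s$ is the logarithm of a sum of path weights. The logarithms of these weights have derivatives $O(|\omega|)$ in $(\theta',s)$. By \eqref{gibbs}, all derivatives of $\widetilde y_{j,i}$ of positive order are $\Ot(1)$. Hence $\log(e_{j,i}(\theta',s)/\eta_{j,i})$ has derivatives $\Ot(1)$, and it vanishes at $(\theta_0,0)$.

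The logarithms of the weights at $(\theta,e(\theta',s))$ therefore have derivatives bounded by $|\omega|\,\Ot(1)$. W.o.p.\ they are within $\kappa|\omega|$ of their values at $(\theta_0,\eta)$. A second use of \eqref{gibbs} completes the proof. \qed

\medskip
Define
\begin{equation}\label{score}
S(\theta,e)=\frac1{\sqrt n}\sum_{j=1}^na_j(\theta,e)^\top g(e_j;\Omega_n(e)),\qquad\Psi(\theta,X)=S(\theta,R_\theta X).
\end{equation}
Then $\nabla L_n=-2n^{-1/2}\Psi$. Since
\begin{equation}\label{sumzero}
\sum_{j=1}^ng(e_j;\Omega_n(e))=0,
\end{equation}
we may centre $a_j$ in \eqref{score} in any way, and likewise its derivative. We must distinguish two $v\times v$ Jacobian matrices: $S_\theta$, taken at fixed $e$, and $\Psi_\theta$, taken at fixed $X$.

\begin{lem}\label{l:score}
Let $\xi_j$ be an $\RR^d$-valued regular array that does not involve $e_j$, with $\BE\xi^\infty=0$. Let $T(\theta,s)=n^{-1}\sum_j\xi_j(\theta,e)^\top g(e_j;\Omega_n(e))$ at $e=e(\theta,s)$. All derivatives of $T$ are $\Ot(1)$, uniformly in the range of Lemma~\ref{l:smooth}. At $(\theta_0,0)$, up to errors $\Ot(n^{-1/2})$,
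\[
T=0,\qquad\partial T/\partial\theta^\top=-\BE[\xi^{\infty\top}K\At],\qquad\partial T/\partial s=\BE[\xi^{\infty\top}Kc_0].
\]
\end{lem}

\noindent{\sc Proof}. The first claim follows from Lemma~\ref{l:smooth}, and the value of $T$ from \eqref{lln0}. In the first derivatives, $\Omega_n(\eta)$ may be replaced by $\Omega$ at a cost of $\Ot(n^{-1/2})$.

Differentiating $\xi_j$ gives an average of martingale differences with predictable coefficients $\Ot(1)$. It is $\Ot(n^{-1/2})$ by Burkholder's inequality. Differentiating $\Omega_n$ gives $\Ot(1)$ times averages of $\xi_j\eta_{j,i}\eta_{j,i'}$, which are $\Ot(n^{-1/2})$.

Finally, the derivatives of $\log|e_j|$ are $-(a_j-\Ab)$ and $c_j$. The derivative of $g$ with respect to $\log|x|$ is
\[
K(x)=\diag(x\odot\Omega^{-1}x)+\diag(x)\Omega^{-1}\diag(x),
\]
and $\BE K(\eta_1)=K$. Now apply \eqref{hoef}. \qed

\begin{lem}\label{l:qmle}
We have $\thh-\theta_0=\Ot(n^{-1/2})$, and $S(\thh,\widehat e)=0$ w.o.p.
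\end{lem}

\noindent{\sc Proof}. We first show that $\|\thh-\theta_0\|\le n^{-1/9}$ w.o.p. For this step we may use the stationary process.

Put $\Delta_j=y_j(\theta)-y_j(\theta_0)$ and $D_j=\diag(\exp(-\Delta_j))$. By (A.1), the paths made of $\Gamma$-steps with $|\omega|=k$ have total weight at most $C\rho^k$, uniformly on $\Theta$. The argument for \eqref{gibbs}, applied to paths that end at their first $B$-step, gives $\sup_\Theta\|\nabla y_j\|\le C(1+\log U_j')$. Here $U_j'=1+\sum_{k\ge1}\rho^k\|X_{j-k}\|^2$ has a finite moment of positive order. Expanding $X^{(2)}$ into paths and omitting those with $|\omega|>\ell$ changes $\Delta_j$ negligibly. So does replacing $y_j(\theta)$ by $\widetilde y_j(\theta)$.

Let $\vartheta_b=\min\{1,(1+\log b-\|\Delta_0\|)^+\}$ and
\[
L^b(\theta)=\log\det\BE[\vartheta_bD_0\Omega D_0]+2\BE\one^\top\Delta_0-\log\det\Omega .
\]
Inserting this cutoff into each summand of $\Omega_n$ can only decrease $L_n$. So \eqref{hoef} and a net of polynomial size give, simultaneously for all $\theta\in\Theta$,
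\[
L_n(\theta)-L_n(\theta_0)\ge L^b(\theta)-\Ot(n^{-1/4}),\qquad b=n^{1/8}.
\]

As $b\to\infty$, the continuous functions $L^b$ increase to a limit $L^\infty\le\infty$. By strict concavity of $\log\det$ and (A.3), this limit is positive for $\theta\ne\theta_0$. By compactness, $L^b\ge c$ outside any fixed neighbourhood of $\theta_0$, once $b$ is large.

In a small neighbourhood of $\theta_0$, $\BE\exp(4\|\Delta_0\|)$ is bounded. There $L^b=L^\infty+O(b^{-2})$, and Taylor's formula gives $L^\infty(\theta)\sim(\theta-\theta_0)^\top J(\theta-\theta_0)$. Thus $\|\thh-\theta_0\|^2=\Ot(n^{-1/4})$, which completes the first step.

It follows that $\Psi(\thh,X)=0$ w.o.p. By Lemma~\ref{l:score}, $\Psi(\theta_0,X)=\Ot(1)$, and $n^{-1/2}\Psi_\theta=-J+\Ot(n^{-1/9})$ on the ball of radius $n^{-1/9}$. The assertion follows. \qed

\section{Non-degeneracy of the residual map}\label{s:nondeg}

In the regression example of Section~\ref{s:main}, the analogue of $S(\theta,e)$ does not depend on $\theta$. Here the opposite is true.

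\begin{prop}\label{p:det}
We have $\PP\big(|\det S_\theta(\thh,\widehat e)|<n^{-2v}\big)=O(1/n)$.
\end{prop}

Let $A_i\in\RR^v$ be the transposed $i$th row of $A$, and let $\Ab_i=\BE A_i$. Let $\dot A_i$ be the stationary version of the $v\times v$ matrix $(\partial a_{j,ik}/\partial\theta_l)_{k,l}$, with $e$ fixed.

\begin{lem}\label{l:span}
The function $c_0$ can be chosen so that $\sum_i\BE[(Kc_0)_iA_i]=0$ and the matrix $M_*=\sum_i\BE[(Kc_0)_i\dot A_i]$ is nonsingular.
\end{lem}

\noindent{\sc Proof}. As $c_0$ varies, these pairs form a linear subspace $\mathcal L$ of $\RR^v\times\RR^{v\times v}$. A pair $(t,T)$ is orthogonal to $\mathcal L$ if and only if
\begin{equation}\label{const}
t^\top A_i+\tr(T^\top\dot A_i)\quad\text{is almost surely constant for each }i .
\end{equation}
Assume \eqref{const}. The expression there is a function of $z_{-1},z_{-2},\ldots$. For almost every $(z_j)_{j<-r}$, it is continuous in $(z_{-1},\ldots,z_{-r})\in[0,\infty)^{dr}$, and so it equals the constant on that whole set. Let all these coordinates be zero except $z_{-k,i'}$, and let $r\to\infty$. All weights stay below a fixed multiple of $\mu_0$. By dominated convergence, the expression takes the same constant value at every sequence whose only nonzero coordinate is $z_{-k,i'}$.

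Write
\[
h_0(\theta)=h^\circ(\theta)\odot\Big(\one+\sum_{k\ge1}\Pi_k(\theta)X_{-k}^{(2)}\Big),\qquad h^\circ=\Big(\mathrm I_d-\sum_k\Gamma_k\Big)^{-1}\one .
\]
Each entry $\Pi_\nu=(\Pi_k)_{ii'}$, $\nu=(k,i,i')$, is either positive or identically zero. For the positive entries, put $\alpha_\nu=\nabla\log\Pi_\nu$. Also put $\gamma_{i'}=\nabla\log h_{i'}^\circ-2\Ab_{i'}$.

At the sequences just described, $X_{-k,i'}^2=h_{i'}^\circ z_{-k,i'}$. With $x=\Pi_\nu X^2_{-k,i'}/(1+\Pi_\nu X^2_{-k,i'})$, which ranges over $[0,1)$, we find
\[
2A_i=\nabla\log h_i^\circ+x\alpha_\nu,\qquad
2\dot A_i=\nabla^2\log h_i^\circ+x\nabla^2\log\Pi_\nu+x(1-x)\,\alpha_\nu(\alpha_\nu+\gamma_{i'})^\top .
\]
The coefficient of $x^2$ in \eqref{const} must vanish. Hence $(0,\alpha_\nu(\alpha_\nu+\gamma_{i'})^\top)\in\mathcal L$ for each $\nu$.

The $\alpha_\nu$ span $\RR^v$, since $At$ is constant if $t$ is orthogonal to all of them. Let $t_r\in\RR^v$ agree with $\theta_0$ at the entries in column $r$ of the matrices $B_k$, and vanish elsewhere. The entry $\Pi_\nu$ is linear in column $i'$ of these matrices and does not involve their other columns. Thus $t_r^\top\alpha_\nu=1\{r=i'\}$, and
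\[
\alpha_\nu+\gamma_{i'}=N\alpha_\nu,\qquad\text{where } N=\mathrm I_v+\sum_{r=1}^d\gamma_rt_r^\top .
\]
As $h^\circ$ does not involve the $B_k$, Sylvester's identity gives $\det N=\det(\mathrm I_d-P)$, where
\[
P_{ir}=2\Ab_i^\top t_r=\BE\,\frac{\sum_k(\Pi_k)_{ir}X_{-k,r}^2}{1+\sum_k\sum_{r'}(\Pi_k)_{ir'}X_{-k,r'}^2}.
\]
The matrix $P$ is nonnegative with row sums less than one, so $N$ is nonsingular. Take $M_*=(\sum_\nu\alpha_\nu\alpha_\nu^\top)N^\top$, with the sum over a finite spanning set. \qed

\medskip\noindent{\sc Proof} of Proposition~\ref{p:det}. Choose $c_0$ as in Lemma~\ref{l:span}. We apply Lemma~\ref{l:score} to the centred columns of $a_j$ and of its derivative.

W.o.p., for all $s\in[0,n^{-1/2}]$, the function $\Psi(\cdot,X^s)$ has a unique root $\theta(s)$ within $n^{-1/9}$ of $\theta_0$. Both $\theta(s)-\theta_0$ and $\theta'(s)$ are $\Ot(n^{-1/2})$, and the higher derivatives are $\Ot(1)$. For $x\in[0,1]$ and $s=x/\sqrt n$, put $M(x)=S_\theta(\theta(s),e(\theta(s),s))$. Then $M=\Ot(1)$ and $M'=M_*+\Ot(n^{-1/2})$, and the higher derivatives of $M$ are $\Ot(n^{-1/2})$. Therefore, uniformly on $[0,1]$,
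\[
\frac{\mathrm d^v}{\mathrm dx^v}\det M(x)=v!\,\det M_*+\Ot(n^{-1/2}).
\]

If $|F^{(v)}|\ge c$ on an interval, then $\{|F|\le\delta\}$ has measure at most $C\delta^{1/v}$ (see, e.g., Carbery et al., 1999). Let $E$ be the set of data for which some root within $n^{-1/9}$ of $\theta_0$ has $|\det S_\theta|<n^{-2v}$. By Fubini's theorem, $\PP(X^s\in E)=O(n^{-2})$ for some $s\in[0,n^{-1/2}]$.

Given the past, $\exp(sc_j)\odot\eta_j$ is centred normal with covariance matrix $\Omega+O(n^{-1/2})$. So the density of the law of $X$ with respect to that of $X^s$ has second moment at most $(1+C/n)^n$. The Cauchy--Schwarz inequality gives $\PP(X\in E)=O(1/n)$, and Lemma~\ref{l:qmle} finishes the proof. \qed

\section{The score given the unordered sample}\label{s:cond}

By Lemma~\ref{l:qmle}, there is a sequence $r_n=n^{o(1)}$ with $r_n\ge\log n$ such that $\sqrt n\|\thh-\theta_0\|\le r_n-1$ w.o.p. In this section,
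\[
e=\eta,\qquad\theta=\theta_0+u/\sqrt n\ \text{ with }\|u\|\le r_n,\qquad S=S(\theta,e).
\]
Let $\cS$ be the $\sigma$-field generated by $(\eta_j)_{j\le0}$ and the unordered set $\{e_1,\ldots,e_n\}$. Conditioning on $\cS$ means averaging over all rearrangements of $e$. We work on the event
\[
\cE=\Big\{\max_j\|e_j\|\le n,\ \|\Omega_n(e)-\Omega\|\le n^{-1/4}\Big\}\in\cS .
\]
It holds w.o.p., and on it all variables below are bounded by powers of $n$.

We write $Y\doteq Y'$ if
\[
Y-Y'=l(\Omega_n-\Omega)+n^{-1/2}\varpi(u)+\Ot(1/n).
\]
Here $l$ is a deterministic linear map with coefficients $\Ot(1)$, which may depend on $u$, and $\varpi=\Ot(1)$ is deterministic and odd in $u$. Neither term will contribute to the final result.

For a \emph{local average} $Z=n^{-1}\sum_jF(W_j)$ as in \eqref{hoef}, define the $\cS$-measurable variable
\[
Z^\natural=\BE F+\frac1n\sum_{j=1}^n\zeta(e_j),\qquad\zeta(x)=\sum_k\big(\BE[F(W_0)\mid\eta_k=x]-\BE F\big).
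\]
For an average of a regular array, we apply this definition to its truncation. If $F(W_j)$ is a function of variables preceding $e_j$ times a linear function of $e_je_j^\top-\Omega$, then $Z^\natural\doteq0$. In particular, put
\begin{align*}
J_n(\theta,e)&=\frac1n\sum_j\Big((a_j-\Ab)^\top K(e_j)(a_j-\Ab)-\sum_ig_i(e_j)\nabla^2\widetilde y_{j,i}\Big),\\
I_n(\theta,e)&=\frac1n\sum_j(a_j-\Ab)^\top K(a_j-\Ab),
\end{align*}
and write $J_n,I_n$ for their values at $\theta_0$. Then $J_n^\natural\doteq I_n^\natural$.

Let $\chi$ be a smooth, even probability density supported in the unit ball of $\RR^v$. Put $\chi_\delta=\delta^{-v}\chi(\cdot/\delta)$ and $c_J=(2\pi)^{-v/2}(\det J)^{-1/2}$.

\begin{prop}\label{p:llt}
Let $\delta=n^{-b}$ with $b\ge1$ fixed. Uniformly in $\|u\|\le r_n$,
\begin{equation}\label{llt1}
\BE[\chi_\delta(S)\mid\cS]\doteq c_J\Big\{1-\frac12\tr\big(J^{-1}(J_n^\natural-J)\big)-\frac12\Big(\frac1n\sum_jg(e_j)^\top\Lambda g(e_j)-v\Big)\Big\}.
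\end{equation}
If $Z=n^{-1}\sum_j\xi_j(\theta_0,e)$ for a regular array with $\BE\xi^\infty=0$, then
\begin{equation}\label{llt2}
\BE[Z\chi_\delta(S)\mid\cS]=c_JZ^\natural+\Ot(1/n).
\end{equation}
\end{prop}

\noindent{\sc Proof}. At a negligible cost, we replace all regular arrays by their truncations. By \eqref{sumzero},
\[
t^\top S=\frac1{\sqrt n}\sum_jf_j^\top g(e_j;\Omega_n),\qquad f_j=\big(a_j^{(\ell)}(\theta,e)-\BE a_n^{(\ell)}(\theta,e)\big)t .
\]
For $Z$ as in \eqref{llt2} or $Z=1$, Fourier inversion gives
\begin{equation}\label{fourier}
\BE[Z\chi_\delta(S)\mid\cS]=(2\pi)^{-v}\int\widehat\chi(\delta t)\,\mathrm{Re}\,\BE[Z\ex^{\ii t^\top S}\mid\cS]\,\mathrm dt .
\end{equation}
The range $\|t\|>n/\delta$ is negligible, since $\widehat\chi$ decreases rapidly.

For $\ell<j\le n-\ell$, split the window $(e_{j-\ell},\ldots,e_{j+\ell})$ into its centre $x=e_j$ and the rest $w$. With a matrix $\Omega'$ in place of $\Omega_n$, the terms of $\sqrt n\,t^\top S$ that involve $e_j$ add up to
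\[
V(x,w)=f_j(w)^\top g(x;\Omega')+\sum_{k=1}^\ell f_{j+k}(x,w)^\top g(e_{j+k};\Omega').
\]
Exchanging the centres of two disjoint windows $(x,w)$ and $(x',w')$ changes $\sqrt n\,t^\top S$ by
\begin{equation}\label{incr}
t^\top\Xi=V(x',w)-V(x,w)+V(x,w')-V(x',w').
\end{equation}
This equation defines the random vector $\Xi\in\RR^v$.

\smallskip\noindent\underline{(a) A Cram\'er condition.} We claim that for large $n$, all deterministic $\Omega'$ with $\|\Omega'-\Omega\|\le n^{-1/4}$, and all $u$ and $t$,
\begin{equation}\label{cramer}
\BE\sin^2(t^\top\Xi)\ge c\min(\|t\|^2,1).
\end{equation}
Suppose not. Take a sequence along which the left side divided by $\min(\|t\|^2,1)$ tends to zero, and $t/\|t\|\to t_0$.

Let $\Xi(s)$ be $\Xi$ with $x$ replaced by $\ex^sx$, where $s\in[-1,0]$. The density of $\ex^sx$ is at most $\ex^d$ times that of $x$. So the left side of \eqref{cramer} is at least $\ex^{-d}\,\BE\int_{-1}^0\sin^2(t^\top\Xi(s))\,\mathrm ds$.

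Paths from time $j+k$ with $|\omega|<k$ do not involve $x$. Hence \eqref{gibbs} with $r=k-1$ bounds the terms of lag $k$ in $\Xi(s)$, together with their first two derivatives in $s$. These bounds do not depend on $n$, and their expectations are summable in $k$. Each term converges as $n\to\infty$. Therefore $\Xi(\cdot)$ converges almost surely in $C^1[-1,0]$ to a limit $\Xi_\infty(\cdot)$.

Given $x$, $x'$ and the two pasts, the conditional mean of $t_0^\top\Xi_\infty(s)$ is
\[
\big((A-A')t_0\big)^\top\big(g(x')-g(\ex^sx)\big),
\]
where $A'$ is an independent copy of $A$. By (A.3), $t_0^\top\Xi_\infty(\cdot)$ is thus non-constant with positive probability. On that event there is an interval on which $|t^\top\Xi'(s)|/\|t\|$ is eventually bounded away from zero and infinity. A change of variables then gives
\[
\liminf\frac{\int_{-1}^0\sin^2(t^\top\Xi(s))\,\mathrm ds}{\min(\|t\|^2,1)}>0 .
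\]
Fatou's lemma yields a contradiction.

\smallskip\noindent\underline{(b) The range $\ell\le\|t\|\le n/\delta$.} Fix $\Omega'$ and one summand of $Z$. Choose at least $cn/\ell$ pairs of windows, disjoint from each other and from the window of that summand. Average first over all exchanges of centres within these pairs. The increments \eqref{incr} add up and are i.i.d. So the conditional expectation in \eqref{fourier}, with $\Omega'$ in place of $\Omega_n$, has $L^1$-norm on $\cE$ at most
\[
n^C\Big(\BE\Big|\cos\frac{t^\top\Xi}{2\sqrt n}\Big|\Big)^{cn/\ell}\le n^C\exp\big(-c\min(\|t\|^2,n)/\ell\big)\le n^C\ex^{-c\ell}.
\]
On $\cE$ it is Lipschitz in $\Omega'$ with a polynomial constant. Since $\Omega_n$ is $\cS$-measurable, a net of polynomial size allows us to put $\Omega'=\Omega_n$. This range is therefore negligible.

\smallskip\noindent\underline{(c) A transposition identity for $\|t\|\le\ell$.} Let $M=t^\top S$ and $\psi(s)=\BE[\ex^{\ii sM}\mid\cS]$ for $s\in[0,1]$. Let $\tau_{jk}$ exchange $e_j$ and $e_k$, and put $\Delta_{jk}=\sqrt n\,(M(\tau_{jk}e)-M(e))=\Ot(1)$.

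Let $D_j(x,e)$ depend on $x$, on the $O(\ell)$ variables preceding $e_j$, and on $\cS$, and let its values below be $\Ot(1)$. Each $\tau_{jk}$ preserves the conditional law. Applying it to the $j$th term, averaging over $k$ and expanding $\exp(\ii s\Delta_{jk}/\sqrt n)$ gives
\begin{equation}\label{stein}
\BE\Big[\frac1{\sqrt n}\sum_jD_j(e_j,e)\,\ex^{\ii sM}\Bigm|\cS\Big]
=\BE\Big[\Big(G_0+\ii sG_1-\frac{s^2}2G_2\Big)\ex^{\ii sM}\Bigm|\cS\Big]+\Ot(1/n),
\end{equation}
where
\[
G_r=n^{-(3+r)/2}\sum_{j,k}D_j(e_k,\tau_{jk}e)\,\Delta_{jk}^r .
\]

We evaluate these sums by \eqref{hoef}. In a double sum normalized by $n^{-2}$, overlapping windows and boundary indices contribute $\Ot(1/n)$. The kernels are polynomials in $\Omega_n^{-1}$. Replacing $\Omega_n$ by $\Omega$ thus changes such a sum by $l(\Omega_n-\Omega)+\Ot(1/n)$.

First let $Z$ be any local average. Decompose each summand into martingale differences and regroup them by their last variable. This gives
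\[
Z-Z^\natural=\frac1n\sum_jD_j(e_j,e)+\Ot(1/n),
\]
where $D_j(x,e)$ is centred both in $x$ and in the preceding variables. By \eqref{hoef}, $G_0$ and $G_2$ are $\Ot(n^{-1/2})$, and $G_1=c_Z+\Ot(n^{-1/2})$ for a real deterministic $c_Z=\Ot(1)$. Hence
\begin{equation}\label{cov}
\BE[Z\ex^{\ii sM}\mid\cS]=\big(Z^\natural+\ii s\,c_Zn^{-1/2}\big)\psi(s)+\Ot(1/n).
\end{equation}

Next take $D_j(x,e)=f_j^\top g(x;\Omega_n)$, so that the left side of \eqref{stein} is $-\ii\psi'(s)$. By \eqref{sumzero},
\[
G_0=n^{-3/2}\sum_{j,k}\big(f_j(\tau_{jk}e)-f_j(e)\big)^\top g(e_k;\Omega_n),
\]
and only the indices $j-\ell\le k<j$ contribute. By \eqref{hoef}, each of $G_0$ and $G_2$ is a real deterministic term $\Ot(n^{-1/2})$ plus an error $\Ot(1/n)$.

The kernel of $G_1$ is $f_j(w)^\top g(x')$ times \eqref{incr}, with $\Omega'=\Omega$. The variables $x,w,x',w'$ are independent, and $f_j$ and $g$ are centred. Integrating out $(x,w)$ therefore leaves $g(x')^\top\BE[f_jf_j^\top]g(x')$. Integrating out $(x',w')$ leaves $f_j^\top Kf_j$ plus terms of the form $\beta_k^\top g(e_{j+k})$, where $\beta_k$ depends only on variables preceding $e_{j+k}$. The average $Z$ of the latter terms has $Z^\natural\doteq0$. By Taylor's formula and \eqref{lln0},
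\[
\frac1n\sum_jf_j^\top Kf_j\doteq t^\top I_nt .
\]
So \eqref{hoef} and \eqref{cov} turn \eqref{stein} into
\[
\psi'(s)=\big(-s\Sigma+\ii n^{-1/2}\beta(s)\big)\psi(s)+\Ot(1/n).
\]
Here $\beta(s)=\Ot(1)$ is real and deterministic. The variable $\Sigma$ is real and $\cS$-measurable, with
\[
\Sigma\doteq t^\top J_n^\natural t+\frac1n\sum_jg(e_j)^\top\BE[\At tt^\top\At^\top]g(e_j)-t^\top Jt .
\]
In particular $\Sigma=t^\top Jt+\Ot(n^{-1/2})$. Solving the differential equation gives
\[
\psi(1)=\exp\Big(-\frac\Sigma2+\frac{\ii}{\sqrt n}\int_0^1\beta(s)\,\mathrm ds\Big)+\Ot(1/n).
\]
The phase affects the real part only by $\Ot(1/n)$. Together with \eqref{cov} this yields, for $Z$ as in \eqref{llt2},
\begin{align*}
\mathrm{Re}\,\psi(1)&=\ex^{-t^\top Jt/2}\Big(1-\frac12(\Sigma-t^\top Jt)\Big)+\Ot(1/n),\\
\mathrm{Re}\,\BE[Z\ex^{\ii M}\mid\cS]&=\ex^{-t^\top Jt/2}Z^\natural+\Ot(1/n).
\end{align*}
Insert these in \eqref{fourier}, where $\widehat\chi(\delta t)=1+\Ot(1/n)$ for $\|t\|\le\ell$. Gaussian integration produces the factor $c_J$ and replaces $tt^\top$ by $J^{-1}$. This proves \eqref{llt1} and \eqref{llt2}. \qed

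\section{Proof of Theorem \ref{main}}\label{s:proof}

Fix $a\in(0,1/2)$. All densities are conditional on the past up to time $0$. Let $q_\theta$ be the density of $R_\theta^{-1}\eta$, so that $X$ has density $q_{\theta_0}$. We bound the density of $\widehat e$ from above and then average over rearrangements.

\smallskip\noindent\underline{(a) The likelihood ratio and the Jacobian.} In this step, $\theta=\thh=\theta_0+u/\sqrt n$ and $e=\widehat e$. By Lemma~\ref{l:smooth} and \eqref{lln0}, every regular array satisfies
\begin{equation}\label{lln}
\frac1n\sum_j\xi_j(\theta',R_{\theta''}X)=\BE\xi^\infty+\Ot(n^{-1/2}),
\end{equation}
simultaneously for all $\theta',\theta''$ within $r_n/\sqrt n$ of $\theta_0$. We may apply this to the derivative of $\xi_j$. Hence replacing $\theta$ by $\theta_0$ in $n^{-1}\sum_j\xi_j(\theta,e)$ changes the average by $n^{-1/2}$ times a fixed linear function of $u$, plus $\Ot(1/n)$.

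Direct differentiation gives
\[
\nabla\log q_\theta(X)=\sum_j(a_j-\Ab)^\top g(e_j),\qquad\nabla^2\log q_\theta(X)=-nJ_n(\theta,e).
\]
The third derivative is the sum of a regular array, to which \eqref{lln} applies. Since $S(\theta,e)=0$ w.o.p., $n^{-1/2}\nabla\log q_\theta(X)$ equals
\[
r(\theta,e)=\frac1{\sqrt n}\sum_j(a_j-\Ab)^\top\big(e_j\odot(\Omega^{-1}-\Omega_n^{-1})e_j\big)=\Ot(n^{-1/2}).
\]

Moreover, $-n^{-1/2}\Psi_\theta$ equals $J_n(\theta,e)$ computed with $\Omega_n$ instead of $\Omega$, plus the term that comes from differentiating $\Omega_n$. Each part of that term contains two averages of the form $n^{-1}\sum_j(a_j-\Ab)e_{j,i}e_{j,i'}$, so it is $\Ot(1/n)$.

We now expand $\log q_{\theta_0}-\log q_\theta$ around $\theta$ to third order, and the determinant around $J$. The result is
\begin{equation}\label{weight}
\frac{q_{\theta_0}(X)}{q_\theta(X)}\,|\det(n^{-1/2}\Psi_\theta)|=\det J\;\ex^{-u^\top Ju/2}\big(1+Y(u,e)+\Ot(1/n)\big),
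\end{equation}
where, with $J_n=J_n(\theta_0,e)$,
\[
Y(u,e)=\tr\big(J^{-1}(J_n-J)\big)-\frac12u^\top(J_n-J)u-u^\top r(\theta_0,e)+l_u(\Omega_n-\Omega)+n^{-1/2}\varpi(u).
\]
Here $l_u$ is linear, with coefficients that are fixed polynomials in $u$, and $\varpi$ is a fixed odd polynomial.

\smallskip\noindent\underline{(b) Change of variables.} Let $G$ be the event on which all of the following hold.
\begin{itemize}\itemsep0pt
\item $S(\thh,\widehat e)=0$, $\sqrt n\|\thh-\theta_0\|\le r_n-1$, and $\widehat e$ satisfies the bounds that define $\cE$.
\item In \eqref{weight}, $|Y|\le1/2$ and the remainder is at most $n^{-1+a}$ in modulus.
\item $|\det S_\theta(\thh,\widehat e)|\ge n^{-2v}$.
\item The first two derivatives of $S(\cdot,\widehat e)$ are bounded by $n$ within $r_n/\sqrt n$ of $\theta_0$.
\end{itemize}
By step (a), Lemmas~\ref{l:smooth} and \ref{l:qmle}, and Proposition~\ref{p:det}, $\PP(G^c)=O(1/n)$.

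On $G$, both $\Psi_\theta$ and $S_\theta$ are nonsingular. Let $R_X$ and $\dot R$ be the derivatives of $R_\theta X$ in $X$ and in $\theta$, and let $S_e$ be the derivative of $S$ in $e$. Then $\Psi_\theta=S_\theta+S_e\dot R$. Along a smooth branch $\theta(X)$ of roots of $\Psi$, the map $X\mapsto R_{\theta(X)}X$ has derivative $(\mathrm I-\dot R\,\Psi_\theta^{-1}S_e)R_X$. By Sylvester's identity, its determinant is
\[
\det R_X\,\det S_\theta/\det\Psi_\theta .
\]

Split $G$ into countably many Borel sets, on each of which $\thh$ follows one branch and this map is injective. Distinct preimages of a point $e$ have distinct values of $\thh$. So the law of $\widehat e$, restricted to $G$, has the following density with respect to the law of $\eta$:
\begin{equation}\label{dens}
p(e)=\sum_\theta\frac{q_{\theta_0}}{q_\theta}(R_\theta^{-1}e)\,\frac{|\det\Psi_\theta(\theta,R_\theta^{-1}e)|}{|\det S_\theta(\theta,e)|}.
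\end{equation}
The sum is over those $\theta$ for which $R_\theta^{-1}e\in G$ and $\thh(R_\theta^{-1}e)=\theta$.

At each such root, $\|S_\theta^{-1}\|\le n^{3v}$. Take a large fixed $b'$. On the ball of radius $3n^{-b'}$ around the root, $S(\cdot,e)$ is injective, and its Jacobian determinant is constant up to a factor $1+O(1/n)$. The balls of radius $n^{-b'}$ around different roots are therefore disjoint. Their images contain the ball of radius $\delta=n^{-b'-3v-1}$ around zero. So the integral of $\chi_\delta(S(\cdot,e))$ over each ball is $(1+O(1/n))/|\det S_\theta|$.

On $\cE$, the function $Y(\cdot,e)$ is a polynomial with polynomially bounded coefficients. If $b'$ is large, both $Y$ and $u^\top Ju$ thus vary by $O(1/n)$ on each ball. From \eqref{weight} and \eqref{dens} we obtain
\[
p(e)\le1_{\cE}\det J\int_{\|u\|\le r_n}\ex^{-u^\top Ju/2}\big(1+Y(u,e)+Cn^{-1+a}\big)^+\chi_\delta\big(S(\theta_0+u/\sqrt n,e)\big)\,\mathrm du .
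\]

\smallskip\noindent\underline{(c) Averaging over rearrangements.} Now put $e=\eta$. Then $Y=\Ot(n^{-1/2})$, and the integrand is polynomially bounded on $\cE$. Dropping the positive part therefore has a negligible effect.

Condition on $\cS$ and apply Proposition~\ref{p:llt}. The vector $r(\theta_0,e)$ is a combination of averages covered by \eqref{llt2}. Its coefficients are the entries of $\sqrt n(\Omega^{-1}-\Omega_n^{-1})$, which are $\cS$-measurable and $\Ot(1)$. Up to $\Ot(1/n)$, the contribution of $u^\top r(\theta_0,e)$ is thus odd in $u$.

The function $c_J\det J\,\ex^{-u^\top Ju/2}$ is the $\mathrm N_v(0,J^{-1})$ density, and its mass outside $\|u\|\le r_n$ is negligible. All odd terms integrate to zero. The first two terms of $Y$ contribute $\frac12\tr(J^{-1}(J_n^\natural-J))$, which cancels the corresponding term of \eqref{llt1}. Hence, up to an error of $L^1$-norm $O(n^{-1+a})$,
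\[
\BE[p(\eta)\mid\cS]\le1-\frac12\Big(\frac1n\sum_jg(\eta_j)^\top\Lambda g(\eta_j)-v\Big)+l\big(\Omega_n(\eta)-\Omega\big)
\]
for a deterministic linear map $l$.

Let $\varphi\in\Phi_n$. Then $\varphi(\eta^*)=\varphi(\eps^*)$ is $\cS$-measurable and independent of $\Omega_n(\eta)$. Also $\BE[g(\eta_1)^\top\Lambda g(\eta_1)]=v$. Therefore
\begin{align*}
\BE\varphi(\widehat\eps)&\le\PP(G^c)+\BE[\varphi(\eps^*)p(\eta)]\\
&\le\BE\varphi(\eps^*)-\frac12\Cov\Big(\varphi(\eps^*),\frac1n\sum_jg(\eta_j)^\top\Lambda g(\eta_j)\Big)+O(n^{-1+a}),
\end{align*}
uniformly in $\varphi$. The same inequality for $1-\varphi$ gives the lower bound. \qed

\begin{rem}
Step (c) explains why kurtosis appears. The density is governed by the difference between the observed information and the conditional variance of the score, which is the difference behind the test of White (1982). Once the time order is forgotten and the second moments are standardized, only fourth moments remain in its leading term.
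\end{rem}

\section{Conclusions}\label{s:concl}

We have determined the leading effect of fitting a Gaussian CCC-GARCH model on the level of every permutation invariant test. Critical values simulated from standardized i.i.d.\ samples are valid up to $O(n^{-1/2})$, and this order is attained. The whole leading effect lies in one statistic of degree four, which for affine invariant tests is Mardia's kurtosis. In the univariate case its coefficient depends only on the number of dynamic parameters, so one adjustment removes it for all tests.

The results concern the null hypothesis, a fixed interior parameter, Cholesky residuals and a burn-in of more than logarithmic length. They are asymptotic, and we have not examined their numerical accuracy in small samples. We leave open the extension to non-Gaussian innovations and to other multivariate GARCH models, as well as a data-driven version of Corollary~\ref{c:corr} for $d>1$.

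\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andreou, E. and Werker, B.J.M. (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Rev. Econ. Stat.} 94, 88--99.

Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika} 70, 343--365.

Berkes, I. and Horv\'ath, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. \emph{Stochastic Process. Appl.} 105, 271--298.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.

Cox, D.R. and Snell, E.J. (1968). A general definition of residuals. \emph{J. Roy. Statist. Soc. B} 30, 248--275.

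Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. \emph{TEST} 29, 845--892.

Fiorentini, G., Sentana, E. and Calzolari, G. (2004). On the validity of the Jarque--Bera normality test in conditionally heteroskedastic dynamic regression models. \emph{Econom. Lett.} 83, 307--312.

Francq, C. and Zako\"ian, J.-M. (2010). \emph{GARCH Models: Structure, Statistical Inference and Financial Applications}. Wiley.

Ghoudi, K. and R\'emillard, B. (2014). Comparison of specification tests for GARCH models. \emph{Comput. Statist. Data Anal.} 76, 291--300.

G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.

Henze, N. and Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d.\ and GARCH data based on the empirical moment generating function. \emph{TEST} 28, 499--521. Theorem numbers refer to arXiv:1711.07199.

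Henze, N., Jim\'enez-Gamero, M.D. and Meintanis, S.G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. \emph{Econometric Theory} 35, 510--546.

Klar, B., Lindner, F. and Meintanis, S.G. (2012). Specification tests for the error distribution in GARCH models. \emph{Comput. Statist. Data Anal.} 56, 3587--3598.

Kulperger, R. and Yu, H. (2005). High moment partial sum processes of residuals in GARCH models and their applications. \emph{Ann. Statist.} 33, 2395--2422.

Linton, O. (1997). An asymptotic expansion in the GARCH(1,1) model. \emph{Econometric Theory} 13, 558--581.

Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} 57, 519--530.

Pierce, D.A. and Kopecky, K.J. (1979). Testing goodness of fit for the distribution of errors in regression models. \emph{Biometrika} 66, 1--5.

Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 779--789.

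Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\par}

\end{document}
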